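\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\DHT}{\mathrm{DHT}}
\newcommand{\DEL}{\mathrm{DEL}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\val}[1]{\lVert #1\rVert}
\newcommand{\nxt}{{\circ}}
\newcommand{\prv}{{\bullet}}
\newcommand{\wnxt}{\widehat{\circ}}
\newcommand{\alw}{\square}
\newcommand{\fin}{\mathsf{F}}
\newcommand{\qin}{\mathit{in}}
\newcommand{\qout}{\mathit{out}}

\title{A Short Proof of the Normal Form Theorem for\\
Dynamic Answer Set Programming over finite traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

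\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the normal form theorem stated by Cabalar, Di\'eguez, Schaub and Laferri\`ere: over finite traces, and up to auxiliary atoms, every formula of the dynamic logic of Here-and-There is equivalent to a temporal logic program. Tests, converse and star may be nested freely. The program has cubic size, does not depend on the length of the trace, and is strongly faithful. The proof uses vertex elimination, a classical device that reduces a path modality to two sweeps over the trace, and it treats both modalities with the same three definitions. Our translation differs from the original one, which we show to be incorrect for some formulas with tests or converse under a star.
\end{abstract}

\section{Introduction}\label{sec:intro}

A walker who only checks that each signpost points to another signpost may still go round in a circle. Local descriptions of reachability have the same weakness. It matters whenever regular path expressions are compiled into rules that see just two consecutive states.

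Such a compilation underlies the extension of Answer Set Programming (ASP) with dynamic logic. The extension is based on the dynamic logic of Here-and-There over finite traces, $\DHT_f$, and its equilibrium logic $\DEL_f$~\cite{CDS19}, whose syntax derives from Linear Dynamic Logic~\cite{DV13}. The main theorem of Cabalar et al.~\cite[Theorem~2]{CDSL20} says that temporal logic programs, the rule format behind the solver \emph{telingo}~\cite{CKMS19}, are a normal form for $\DHT_f$. They make it precise through three properties of a translation: it preserves models up to auxiliary atoms, it is strongly faithful, and it has polynomial size. Their proof, the only one we know of, labels the formulas in the Fischer--Ladner closure~\cite{FL79} and checks twelve kinds of definitions, once in each direction. It does not exclude circular justifications, and its translation is not correct for all formulas.

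This paper does three things:
\begin{enumerate}[(i)]
\item\label{c1} it captures any path modality over finite traces by three schemes of non-circular definitions;
\item\label{c2} it derives the normal form theorem from them, with all three properties and for all dynamic formulas;
\item\label{c3} it shows that the original translation fails, and that closure labels with their intended meaning cannot suffice.
\end{enumerate}
For~(\ref{c1}), we read a path expression as a graph, order its vertices by time, and add a shortcut over each vertex that a walk enters from above and leaves upwards. A shortest walk then first ascends and then descends, so reachability can be computed in two sweeps. Shortcuts never span more than one time step, so a fixed set of atoms can record them. This is Gaussian elimination as known from path problems~\cite{BC75,RT78}; our contribution is its use for this theorem. For~(\ref{c2}), we note that non-circular definitions have exactly one solution, which gives both inclusions between the sets of models and strong faithfulness together. Section~\ref{sec:tlp} presents the construction. Item~(\ref{c3}), in Section~\ref{sec:fl}, is not needed for the theorem. The proofs are in Appendix~\ref{sec:proofs} and rely on no cited result.

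\section{Dynamic Equilibrium Logic over finite traces}\label{sec:del}

We use the logic of~\cite{CDS19,CDSL20}. With $a$ ranging over a set $\A$ of atoms, \emph{dynamic formulas} and \emph{path expressions} are given by
\[
\varphi ::= a \mid \bot \mid \top \mid \dia{\rho}\varphi \mid [\rho]\varphi
\qquad\qquad
\rho ::= \tau \mid \varphi? \mid \rho+\rho \mid \rho;\rho \mid \rho^* \mid \rho^-
\]
The other connectives that we need are abbreviations:
\begin{align*}
\varphi\wedge\psi &= \dia{\varphi?}\psi &
\varphi\vee\psi &= \dia{\varphi?+\psi?}\top &
\varphi\to\psi &= [\varphi?]\psi\\
\neg\varphi &= \varphi\to\bot &
\nxt\varphi &= \dia{\tau}\varphi &
\prv\varphi &= \dia{\tau^-}\varphi\\
\wnxt\varphi &= [\tau]\varphi &
\alw\varphi &= [\tau^*]\varphi &
\fin &= [\tau]\bot
\end{align*}
and $\leftrightarrow$ is the conjunction of two implications. The size $|\cdot|$ of an expression is its number of symbols, an atom counting as one.

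Throughout, traces have a finite length $\lambda\ge 1$, and their time points form the set $[0..\lambda)=\{0,\dots,\lambda-1\}$. An \emph{HT-trace} $\M$ over $\A$ assigns sets $H_k\subseteq T_k\subseteq\A$ to each time point $k$. Replacing each $H_k$ by $T_k$ gives the HT-trace $\M^t$, and $\M$ is \emph{total} if $\M=\M^t$.

\begin{definition}[Satisfaction~\cite{CDS19}]\label{def:sat}
Satisfaction and the relations $\val{\rho}^{\M}$ on $[0..\lambda)$ are defined simultaneously:
\begin{enumerate}
\item $\M,k\models\top$ and $\M,k\not\models\bot$; for an atom, $\M,k\models a$ iff $a\in H_k$;
\item $\M,k\models\dia{\rho}\varphi$ iff $\M,j\models\varphi$ for some $j$ with $(k,j)\in\val{\rho}^{\M}$;
\item $\M,k\models[\rho]\varphi$ iff $\N,j\models\varphi$ whenever $\N\in\{\M,\M^t\}$ and $(k,j)\in\val{\rho}^{\N}$;
\item $\val{\tau}^{\M}=\{(k,k+1)\mid k+1<\lambda\}$ and $\val{\varphi?}^{\M}=\{(k,k)\mid \M,k\models\varphi\}$;
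\item the operators $+$, $;$, $^*$ and $^-$ denote union, composition, reflexive transitive closure and converse.
\end{enumerate}
\end{definition}

A \emph{model} of a formula or set of formulas $\Gamma$ is an HT-trace that satisfies it at time $0$, and $\DHT(\Gamma,\lambda)$ collects the models of length $\lambda$. An \emph{equilibrium model} is a total model $\M$ such that no model $\N\ne\M$ has $\N^t=\M$. Those of length $\lambda$ form $\DEL(\Gamma,\lambda)$. We write $|_{\A}$ for the deletion of all atoms outside $\A$.

Satisfaction is \emph{persistent}: $\M,k\models\varphi$ implies $\M^t,k\models\varphi$, and $\val{\rho}^{\M}\subseteq\val{\rho}^{\M^t}$. This follows by simultaneous induction, since it holds for atoms, is built into the clause for $[\rho]$, and all other clauses are monotone.

As in~\cite{CDSL20}, we compute with G\"odel's three truth values~\cite{G32}, but we read them directly off Definition~\ref{def:sat}. Given $\M$, the \emph{value} $\val{\varphi}(k)$ is $2$ if $\M,k\models\varphi$, it is $0$ if $\M^t,k\not\models\varphi$, and it is $1$ otherwise. An HT-trace is thus an arbitrary assignment of values to atoms at time points. On values, $\bot$ is $0$, $\top$ is $2$, $\wedge$ is minimum, $\vee$ is maximum, and $a\to b$ is $2$ if $a\le b$ and $b$ otherwise.

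An \emph{HT-relation} on a finite set $V$ is a map $R\colon V\times V\to\{0,1,2\}$. It amounts to two nested ordinary relations $\{R=2\}\subseteq\{R\ge1\}$, its \emph{levels}. Union, composition and star are taken level by level; for example, $(R;S)(u,v)=\bigvee_w (R(u,w)\wedge S(w,v))$. We let $\val{\rho}$ be the HT-relation with levels $\val{\rho}^{\M}\subseteq\val{\rho}^{\M^t}$.

To treat the two modalities together, we put
\[
(\oplus,\otimes,o)=(\vee,\wedge,\bot)\ \text{ for }\dia{\cdot},
\qquad\qquad
(\oplus,\otimes,o)=(\wedge,\to,\top)\ \text{ for }[\cdot].
\]
In both cases $o$ is neutral for $\oplus$, and $0\otimes a=a\otimes o=o$ for every value $a$. An HT-relation acts on functions $f\colon V\to\{0,1,2\}$ by
\[
(R\cdot f)(u)=\bigoplus_{v\in V}\bigl(R(u,v)\otimes f(v)\bigr).
\]

\begin{proposition}\label{prop:val}
For either modality, with its operations $\oplus$ and $\otimes$:
\begin{enumerate}[(a)]
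\item the formula $\dia{\rho}\varphi$, respectively $[\rho]\varphi$, has the values $\val{\rho}\cdot\val{\varphi}$;
\item $(R;S)\cdot f=R\cdot(S\cdot f)$ and $R^*\cdot f=f\oplus R\cdot(R^*\cdot f)$.
\end{enumerate}
\end{proposition}

By~(a), the Boolean connectives compute the operations of the same name, and subformulas with equal values at all times are interchangeable. Also, $\M$ is a model of $\alw(\varphi\leftrightarrow\psi)$ iff $\val{\varphi}=\val{\psi}$. Let $\nxt^{-1}\varphi$, $\nxt^0\varphi$ and $\nxt^1\varphi$ stand for $\prv\varphi$, $\varphi$ and $\nxt\varphi$. Then $\val{\nxt^d\varphi}(k)$ is $\val{\varphi}(k+d)$ if $k+d$ is a time point, and $0$ otherwise.

\section{Translation into temporal logic programs}\label{sec:tlp}

A \emph{temporal logic program}~\cite{CKSS18} is a set of \emph{initial}, \emph{dynamic} and \emph{final} rules, of the respective forms
\[
B\to A\qquad\qquad \wnxt\alw(B\to A)\qquad\qquad \alw(\fin\to(B\to A)).
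\]
Here $B$ is a conjunction and $A$ a disjunction of literals $a$ or $\neg a$, written $\top$ and $\bot$ when empty. Dynamic rules may also use $\prv a$ and $\neg\prv a$. The three forms impose $B\to A$ at time $0$, at all later times, and at the last time. For literals without $\prv$, we use $\alw(B\to A)$ as shorthand for an initial and a dynamic rule together.

\begin{theorem}[Normal form]\label{thm:nf}
From any dynamic formula $\gamma$ over $\A$ one can compute, in polynomial time, a temporal logic program $\pi(\gamma)$ of size $O(|\gamma|^3)$ over an alphabet $\A^+\supseteq\A$ such that, for every finite $\lambda\ge1$,
\[
\DHT(\gamma,\lambda)=\DHT(\pi(\gamma),\lambda)|_{\A}.
\]
Moreover, each model of $\gamma$ is the restriction of exactly one model of $\pi(\gamma)$.
\end{theorem}

\begin{corollary}[Strong faithfulness]\label{cor:sf}
For all dynamic formulas $\gamma,\gamma'$ over $\A$ and every finite $\lambda\ge1$,
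\[
\DEL(\gamma\wedge\gamma',\lambda)=\DEL(\pi(\gamma)\cup\{\gamma'\},\lambda)|_{\A}.
\]
\end{corollary}

We remove modalities one at a time, from the inside out. So let $\mu$ be a formula $\dia{\rho}\varphi$ or $[\rho]\varphi$ that is \emph{flat}, meaning that $\varphi$ and all formulas tested in $\rho$ are atoms or constants.

\paragraph{From a path expression to a graph.}
Converse is an involution that fixes tests, commutes with $+$ and $^*$, and reverses compositions. We may therefore assume that it is applied only to $\tau$. We turn $\rho$ into an automaton in the usual way~\cite{OF61}. Start with two states $\qin,\qout$ and the transition $(\qin,\rho,\qout)$. As long as possible, replace a transition as follows, where $s$ is a new state each time:
\begin{align*}
(p,\ \alpha+\beta,\ q) &\quad\text{by}\quad (p,\alpha,q),\ (p,\beta,q)\\
(p,\ \alpha;\beta,\ q) &\quad\text{by}\quad (p,\alpha,s),\ (s,\beta,q)\\
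(p,\ \alpha^*,\ q) &\quad\text{by}\quad (p,\top?,s),\ (s,\alpha,s),\ (s,\top?,q).
\end{align*}
Each step consumes an operator. We end with a set $Q$ of $O(|\rho|)$ states and with $O(|\rho|)$ transitions, each carrying $\tau$, $\tau^-$ or a test. Given an HT-trace, define an HT-relation on $V=[0..\lambda)\times Q$ by
\begin{equation}\label{eq:R}
R\bigl((k,p),(j,q)\bigr)=\bigvee\bigl\{\val{\alpha}(k,j)\bigm| (p,\alpha,q)\text{ is a transition}\bigr\}.
\end{equation}
It is \emph{local}, by which we mean that its value is $0$ whenever $|k-j|>1$.

\begin{lemma}\label{lem:aut}
$\val{\rho}(k,j)=R^*\bigl((k,\qin),(j,\qout)\bigr)$ for all time points $k,j$.
\end{lemma}

\paragraph{Shortcuts.}
Fix any linear order on $Q$, and order $\mathbb{Z}\times Q$ lexicographically, time first. Define an HT-relation $S$ on $V$ by recursion on $\min(u,v)$:
\begin{equation}\label{eq:S}
S(u,v)=R(u,v)\vee\bigvee_{w<u,\ w<v}\bigl(S(u,w)\wedge S(w,v)\bigr).
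\end{equation}
Its upward part $U$ agrees with $S$ on pairs $(u,v)$ with $u<v$ and is $0$ elsewhere. Its downward part $D$ is defined likewise with $u>v$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:elim}
$S$ is local, and $R^*=U^*;D^*$.
\end{lemma}

\paragraph{Three definitions.}
As $U$ and $D$ have no cycles, their stars can safely be unfolded. As $S$ is local, it can be stored in atoms. Below, $p$ ranges over $Q$, while $(d,q)$ and $(c,s)$ range over $\{-1,0,1\}\times Q$. We introduce new atoms $e_{p,d,q}$, whose value at time $k$ is to be $S((k,p),(k+d,q))$, and new atoms $y_p$ and $x_p$ for the two sweeps.

The corresponding value of $R$ is that of a formula $r_{p,d,q}$. We let $r_{p,0,q}$ be the disjunction of all $\psi$ with a transition $(p,\psi?,q)$. We let $r_{p,1,q}$ be $\nxt\top$ if there is a transition $(p,\tau,q)$, and $r_{p,-1,q}$ be $\prv\top$ if there is a transition $(p,\tau^-,q)$; otherwise they are $\bot$. Finally, $f_p$ is $\varphi$ for $p=\qout$ and $o$ for all other states. The theory $\eta(\mu)$ consists of the formulas
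\begin{align}
&\alw\Bigl(e_{p,d,q}\ \leftrightarrow\ r_{p,d,q}\vee
 \bigvee_{\substack{(c,s)<(0,p),\ (c,s)<(d,q)\\ d-c\le 1}}
 \bigl(e_{p,c,s}\wedge\nxt^{c}e_{s,d-c,q}\bigr)\Bigr)\label{eq:e}\\
&\alw\Bigl(y_p\ \leftrightarrow\ f_p\oplus\bigoplus_{(d,q)<(0,p)}\bigl(e_{p,d,q}\otimes\nxt^d y_q\bigr)\Bigr)\label{eq:y}\\
&\alw\Bigl(x_p\ \leftrightarrow\ y_p\oplus\bigoplus_{(d,q)>(0,p)}\bigl(e_{p,d,q}\otimes\nxt^d x_q\bigr)\Bigr)\label{eq:x}
\end{align}
where $\oplus,\otimes,o$ belong to the modality of $\mu$. It has size $O(|\rho|^3)$ and does not depend on the trace.

\begin{lemma}\label{lem:eta}
Let $\mu$ be flat, and let $\M$ be a finite HT-trace whose alphabet contains the atoms of $\mu$ but not the new atoms. Exactly one extension of $\M$ to the new atoms is a model of $\eta(\mu)$, and in that extension $\val{x_{\qin}}=\val{\mu}$.
\end{lemma}

For illustration, take $\dia{(\tau+\tau^-)^*}a$, which says that $a$ holds somewhere. Its automaton can be shrunk to one state with two loops, so we drop the state indices. Then \eqref{eq:e} makes $e_{-1}$ equivalent to $\prv\top$ and $e_1$ to $\nxt\top$, and the two sweeps become
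\[
\alw(y\leftrightarrow a\vee\prv y)\qquad\qquad\alw(x\leftrightarrow y\vee\nxt x).
\]
The first carries an occurrence of $a$ to the end of the trace, and the second carries it back to every time point.

\paragraph{The program.}
Replacing $\gamma$ by $\dia{\top?}\gamma$ if necessary, we assume that it contains a modality. We build $\pi(\gamma)$ in three steps.
\begin{enumerate}
\item While the formula contains a modality, pick an innermost modal subformula $\mu$, which is flat. Record $\eta(\mu)$, using fresh atoms, and replace $\mu$ by its atom $x_{\qin}$. This ends with a single atom $g$.
\item Break up the recorded right-hand sides in the manner of Tseitin~\cite{T68}. That is, while one of them has a proper subformula $\theta$ of a form listed in Table~\ref{tab:rules}, replace $\theta$ by a fresh atom $\ell$ and record $\alw(\ell\leftrightarrow\theta)$. Here $\wedge,\vee,\to,\nxt,\prv$ count as primitive, and a right-hand side that is just an atom $a$ is read as $a\wedge a$.
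\item Replace each definition by its rules in Table~\ref{tab:rules}, and add the initial rule $\top\to g$.
\end{enumerate}

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|l|}
\hline
\theta & \text{rules for }\alw(\ell\leftrightarrow\theta)\\ \hline
\top & \alw(\top\to\ell)\\
\bot & \alw(\ell\to\bot)\\
a\wedge b & \alw(\ell\to a)\qquad \alw(\ell\to b)\qquad \alw(a\wedge b\to\ell)\\
a\vee b & \alw(a\to\ell)\qquad \alw(b\to\ell)\qquad \alw(\ell\to a\vee b)\\
a\to b & \alw(\ell\wedge a\to b)\qquad \alw(b\to\ell)\qquad \alw(\neg a\to\ell)\qquad \alw(\top\to\ell\vee a\vee\neg b)\\
\prv a & \wnxt\alw(\ell\to\prv a)\qquad \wnxt\alw(\prv a\to\ell)\qquad \ell\to\bot\\
\nxt a & \wnxt\alw(\prv\ell\to a)\qquad \wnxt\alw(a\to\prv\ell)\qquad \alw(\fin\to(\ell\to\bot))\\ \hline
\end{array}
\]
\caption{Standard rules for one connective (cf.~\cite{CPV05,CKSS18}); $\ell$, $a$ and $b$ are atoms}
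\label{tab:rules}
\end{table}

\begin{lemma}\label{lem:rules}
In each row of Table~\ref{tab:rules}, the rules have the same models as $\alw(\ell\leftrightarrow\theta)$.
\end{lemma}

\section{Limits of the Fischer--Ladner translation}\label{sec:fl}

The translation $\sigma(\gamma)$ of~\cite[Table~1]{CDSL20} has a label $\ell_\mu$ for each formula $\mu$ in the closure of $\gamma$, with atoms and constants as their own labels, and it asserts $\ell_\gamma$. For $\mu=\dia{\rho^*}\varphi$ it contains
\begin{equation}\label{eq:old}
\alw(\ell_\mu\leftrightarrow\ell_\varphi\vee\ell_{\dia{\rho}\mu})
\qquad\text{and}\qquad
\alw(\fin\to(\ell_\mu\leftrightarrow\ell_\varphi)).
\end{equation}

The first formula can justify itself. Take the unsatisfiable $\gamma=\dia{(\top?)^*}\bot$ and let $\alpha=\dia{\top?}\gamma$. Then $\sigma(\gamma)$ consists of
\[
\ell_\gamma\qquad
\alw(\ell_\gamma\leftrightarrow\bot\vee\ell_\alpha)\qquad
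\alw(\fin\to(\ell_\gamma\leftrightarrow\bot))\qquad
\alw(\ell_\alpha\leftrightarrow\top\wedge\ell_\gamma),
\]
and the total trace $(\{\ell_\gamma,\ell_\alpha\},\emptyset)$ is a model. The second formula in~\eqref{eq:old} is too strong for paths that move backwards. The total trace $(\{a\},\emptyset)$ is an equilibrium model of $\dia{\tau}\dia{(\tau^-)^*}a$, whereas for $\lambda=2$ the translation forces $a$ at time~$1$.

Hence Lemma~1, Theorem~3 and Corollary~1 of~\cite{CDSL20} do not hold in general for $\sigma$. The proof of that lemma applies the induction hypothesis for $\dia{\rho^*}\varphi$ to the larger formula $\dia{\rho}\dia{\rho^*}\varphi$. The lemma asserts that every label has the value of its formula, and no choice of rules over the same labels achieves this while preserving models.

\begin{proposition}\label{prop:fl}
Let $\A=\{a\}$ and $\gamma=\dia{(\tau+\tau^-)^*}a$, whose closure consists of $a$, $\gamma$, $\dia{\tau+\tau^-}\gamma$, $\dia{\tau}\gamma$ and $\dia{\tau^-}\gamma$. There is no temporal logic program $P$ over the labels of these formulas such that $\DHT(P,3)|_{\A}=\DHT(\gamma,3)$ and every model in $\DHT(P,3)$ has $\val{\ell_\mu}=\val{\mu}$ for all five formulas $\mu$.
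\end{proposition}

\section{Discussion}\label{sec:discussion}

We have proved the normal form theorem for $\DHT_f$ from one observation about shortest walks. The original argument verifies a recursive three-valued semantics constructor by constructor, invokes fourteen laws without proof, goes twice through twelve kinds of definitions, and refers to other work for the conversion into rules. Here, three definitions are verified once, for both modalities and both directions of time. The price is a quadratic number of shortcut atoms and a program of cubic size, in place of one label per closure formula.

The ingredients are known. The theorem and the use of three values for it are due to~\cite{CDSL20}, and its counterpart for temporal formulas to~\cite{CKSS18}. Recursion~\eqref{eq:S} is the vertex elimination of Rose and Tarjan~\cite{RT78}. The factorization in Lemma~\ref{lem:elim} is a form of Gaussian elimination in regular algebra, as developed by Backhouse and Carr\'e~\cite{BC75}, and the locality of $S$ reflects the fact that elimination keeps a block tridiagonal matrix block tridiagonal. Arguing with walks that first ascend and then descend is familiar from contraction hierarchies~\cite{GSSD08}. Recording at each position the possible excursions into the past goes back to Shepherdson's treatment of two-way automata~\cite{S59}.

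Two more recent works are close to ours. Rankooh and Rintanen~\cite{RR22} use vertex elimination to encode reachability in a given finite graph in classical propositional logic, and their encoding contains one direction of~\eqref{eq:S}. In our setting the graph grows with the trace, and eliminating in temporal order lets one program serve all lengths. Smith and Vardi~\cite{SV21} point out that the automaton construction of~\cite{DV13} loops on starred expressions that may consume no time, which is the phenomenon behind our first counterexample. They too replace path expressions by automata with tests and backward moves. They then pass through two-way alternating automata in order to decide classical satisfiability.

Finiteness of the trace is what grounds the backward sweep~\eqref{eq:x}, and we claim nothing for infinite traces. Like $\sigma(\gamma)$, our program has rules with $\prv$ in the head, so it is not present-centered in the sense that~\cite{CKSS18} requires for incremental solving. Lastly, our counterexamples concern the translation as published; we have not examined its implementation in \emph{telingo}.

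\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:val}]
(a) The value $\bigvee_j(\val{\rho}(k,j)\wedge\val{\varphi}(j))$ is $2$, or at least $1$, iff for some $j$ both arguments are. This is the clause for $\dia{\rho}\varphi$ in $\M$, or in $\M^t$, respectively. Next, $a\to b$ is at least $1$ iff $a\ge1$ implies $b\ge1$, and it is $2$ iff in addition $a=2$ implies $b=2$. Taking the minimum over $j$ gives the clause for $[\rho]\varphi$ in $\M^t$ and in $\M$.

(b) All values $a,b,c$ satisfy
\begin{align*}
(a\vee b)\otimes c&=(a\otimes c)\oplus(b\otimes c) & (a\wedge b)\otimes c&=a\otimes(b\otimes c)\\
a\otimes(b\oplus c)&=(a\otimes b)\oplus(a\otimes c) & 2\otimes c&=c.
\end{align*}
For $\dia{\cdot}$ these are lattice laws of a chain. For $[\cdot]$ they are the usual laws of implication, which follow from the equivalence of $c\le(a\to b)$ and $c\wedge a\le b$. By the first three, both $((R;S)\cdot f)(u)$ and $(R\cdot(S\cdot f))(u)$ equal $\bigoplus_{w,v}R(u,w)\otimes(S(w,v)\otimes f(v))$. The first also gives $(R\cup S)\cdot f=R\cdot f\oplus S\cdot f$. The last, with $0\otimes c=o$, gives $I\cdot f=f$, where both levels of $I$ are the identity. Now use $R^*=I\cup(R;R^*)$.
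\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aut}]
Definition~\eqref{eq:R} makes sense at every stage of the construction, and the claim is clear for the single transition $(\qin,\rho,\qout)$. We check, on either level, that a step preserves reachability between the vertices already present. The step for $+$ does not change $R$. In the other two, the new state $s$ is entered only from $p$ and left only to $q$. There is a walk from $(k,p)$ to $(j,q)$ with one or more inner vertices, all in state $s$, exactly when $(k,j)$ is in the relation of $\alpha;\beta$, or of $\alpha^*$, respectively. So these walks replace exactly the edges of the removed transition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Equation~\eqref{eq:S} holds on each level separately, so we may treat $R$ and $S$ as ordinary relations.

We show by induction on $\min(u,v)$ that each $(u,v)\in S$ lies in $R^*$ and spans at most one time step. This is clear for pairs in $R$. Otherwise $(u,w),(w,v)\in S$ for some $w$ below $u$ and $v$, and the hypothesis applies to both pairs. Hence $(u,v)\in R^*$, and if $w$ has time $k$, then each of $u,v$ has time $k$ or $k+1$. So $S$ is local, and $U^*;D^*\subseteq R^*$.

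Conversely, let $(u,v)\in R^*$. Since $R\subseteq S$, there is an $S$-walk from $u$ to $v$; take a shortest one. Its consecutive vertices are distinct. No inner vertex is smaller than both its neighbours, because by~\eqref{eq:S} it could be skipped. So no descending step is followed by an ascending one, and $(u,v)\in U^*;D^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eta}]
An extension is a model of $\eta(\mu)$ iff the two sides of each definition have the same value at each time $k$.

\emph{Uniqueness.} Give the value of $e_{p,d,q}$ at $k$ the rank $\min((k,p),(k+d,q))$ in the finite order $\{-1,\dots,\lambda\}\times Q$. In~\eqref{eq:e} at $k$, the disjunct for $(c,s)$ reads only values of the smaller rank $(k+c,s)$. So \eqref{eq:e} determines the atoms $e_{p,d,q}$ from $\M$. Then \eqref{eq:y} determines the value of $y_p$ at $k$ by ascending induction on $(k,p)\in V$, and \eqref{eq:x} determines that of $x_p$ by descending induction.

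\emph{Existence.} Define functions on $V$ by $f(k,p)=\val{f_p}(k)$, $y=D^*\cdot f$ and $x=U^*\cdot y$. Let $S$ be $0$ on pairs with a member outside $V$. At time $k$, give $e_{p,d,q}$, $y_p$ and $x_p$ the values $S((k,p),(k+d,q))$, $y(k,p)$ and $x(k,p)$.

If $k+d$ is not a time point, then $e_{p,d,q}$, $r_{p,d,q}$ and every $\nxt^c e_{s,d-c,q}$ are $0$ at $k$, so both sides of~\eqref{eq:e} are $0$. Otherwise, \eqref{eq:e} at $k$ is equation~\eqref{eq:S} for $u=(k,p)$, $v=(k+d,q)$ and $w=(k+c,s)$, up to disjuncts of value $0$. Indeed, those with $c<-1$ or $d-c>1$ vanish because $S$ is local, and those with $w\notin V$ vanish by convention.

By Proposition~\ref{prop:val}(b), we have $y=f\oplus D\cdot y$ and $x=y\oplus U\cdot x$. By locality and the same convention, these equations at $(k,p)$ are \eqref{eq:y} and \eqref{eq:x} at $k$, up to neutral terms $0\otimes a=o$. So the extension is a model.

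\emph{Value of $x_{\qin}$.} Proposition~\ref{prop:val}(b) and Lemma~\ref{lem:elim} give $x=(U^*;D^*)\cdot f=R^*\cdot f$. States other than $\qout$ contribute only neutral terms $a\otimes o=o$. So, by Lemma~\ref{lem:aut} and Proposition~\ref{prop:val}(a),
\[
x(k,\qin)=\bigoplus_j\Bigl(R^*\bigl((k,\qin),(j,\qout)\bigr)\otimes\val{\varphi}(j)\Bigr)
=(\val{\rho}\cdot\val{\varphi})(k)=\val{\mu}(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
An implication holds at a time point iff the value of its body is at most that of its head. This settles the rows for $\top$, $\bot$, $\wedge$ and $\vee$. In the rows for $\prv$ and $\nxt$, the dynamic rules equate $\ell$ with $a$ at the neighbouring time point, and the third rule makes $\ell$ zero where that point is missing.

For $a\to b$, identify the atoms with their values at a fixed time. If $a>b$, the first two rules say $\ell=b$. The other two then hold, since $a\neq0$, and $a=2$ or $b=0$. If $a\le b$, then $\ell=2$ satisfies all four rules. It is forced by the second if $b=2$, by the third if $a=0$, and by the fourth in the remaining case $a=b=1$.
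\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
Let $\M$ be an HT-trace over $\A$. Apply Lemma~\ref{lem:eta} to each round of Step~1 in turn. It shows that $\M$ has exactly one extension satisfying the recorded definitions. Each replacement preserves the values of the formula there, so $\val{g}=\val{\gamma}$. Both facts survive each round of Step~2: the added definition fixes the fresh atom $\ell$ to the values of $\theta$, and given that, the modified definition is equivalent to the old one. By Lemma~\ref{lem:rules}, passing to rules changes no models. Thus $\M$ has exactly one extension satisfying the rules taken from Table~\ref{tab:rules}, and this extension satisfies $\top\to g$ iff $\M$ is a model of $\gamma$.

A round of Step~1 with a path expression of size $n$ records $O(n^3)$ symbols and shortens the formula by at least $n$. The total is therefore $O(|\gamma|^3)$, and Steps~2 and~3 multiply it by a constant. All steps take polynomial time.
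\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sf}]
As $\gamma'$ mentions only atoms of $\A$, Theorem~\ref{thm:nf} makes restriction a bijection from the models of $\pi(\gamma)\cup\{\gamma'\}$ onto those of $\gamma\wedge\gamma'$. Both sets are closed under $\M\mapsto\M^t$ by persistence, and restriction commutes with this map. Equilibrium models are defined in terms of this map alone, so the bijection and its inverse preserve them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fl}]
Suppose that $P$ exists. The total traces $(\emptyset,\emptyset,\{a\})$ and $(\{a\},\emptyset,\emptyset)$ are models of $\gamma$, so they extend to models $\M$ and $\N$ of $P$. These agree at time $1$, where $a$ has value $0$ and the other four labels have value $2$. Follow $\M$ at times $0,1$ and $\N$ at times $1,2$. A rule inspects at most two consecutive time points at once, so the result is a model of $P$. But $a$ holds nowhere in it, so its restriction is not a model of~$\gamma$.
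\end{proof}

\end{document}
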